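# Learning by Similarity Need Not Lead to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players face a new game in every period, indexed by a one-dimensional state, and estimate payoffs from similar past games. Given any regular similarity and noise densities with bounded, centered supports common to both players, we construct a family of $5\times10$ games. Every game but one has a unique Nash equilibrium, which is strict and which fictitious play reaches from any history. Yet for every sufficiently small fixed scale of similarity and noise, and from any history, learning by similarity almost surely abandons this equilibrium in all but a prescribed small fraction of the games in a fixed interval. So does every equilibrium of the associated global game with small noise. For symmetric densities with full support, such as the normal, we prove the corresponding result for steady states and global game equilibria, on an open set of families of larger games.

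*Keywords:* Similarity, learning, contagion, global games, Nash equilibrium.

## 1 Introduction

The usual learning argument for Nash equilibrium supposes that one game is played over and over. If behavior settles down, beliefs become correct, and the limit is an equilibrium (Fudenberg and Kreps 1993). Since few games recur exactly, the argument is commonly defended by appeal to extrapolation across similar games (Fudenberg and Levine 1998). Steiner and Stewart (2007, 2008) model this extrapolation. In coordination problems, they find that it spreads behavior contagiously and selects one of the Nash equilibria, much as small noise does in global games (Carlsson and van Damme 1993).

One might expect that narrow extrapolation can do no more than select among equilibria, since players who consult only nearly identical games should end up with nearly correct estimates. We show that this is false. Learning can settle on behavior far from Nash equilibrium, however narrow the extrapolation, even when the equilibrium is unique, strict, and easy to learn in isolation.

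Consider Table 1. Each player may stay out, $O$, or name a number at a small cost $c$. Player 1 owns the odd numbers and player 2 the even ones, all read modulo 8. The number $n$ wins 1 against $n-1$ and loses a large amount $K$ against $n-3$.

| | $O$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $O$ | $0,0$ | $0,0$ | $0,0$ | $0,0$ | $0,0$ |
| **1** | $0,0$ | $0,1$ | $0,-K$ | $-K,0$ | $1,0$ |
| **3** | $0,0$ | $1,0$ | $0,1$ | $0,-K$ | $-K,0$ |
| **5** | $0,0$ | $-K,0$ | $1,0$ | $0,1$ | $0,-K$ |
| **7** | $0,0$ | $0,-K$ | $-K,0$ | $1,0$ | $0,1$ |

Table 1: Payoffs before the cost of naming a number.

In equilibrium, $n$ is used only if $n-1$ is used often enough, hence also $n-2$ and $n-3$. The last of these makes $n$ unprofitable, so the only equilibrium is $(O,O)$.

Now let this game be played at positive states, and suppose that at negative states player 2 takes a dominant action with the same effect on player 1 as the number 8. Player 1 learns to name 1 at slightly positive states. Player 2 learns to name 2 a little further on, and the count continues. Each number occupies a stripe of states close enough to stripe $n-1$ to look profitable, and far enough from stripe $n-3$ to look safe. Narrower similarity makes the stripes thinner, but they cover the same interval.

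The main difficulty is to show that this must happen. Every number is rationalizable in Table 1, and an arbitrary history may contain patterns that obstruct the stripes. We prove that every such pattern dies out. The argument also applies to Bayesian players with noisy signals, so global games need not select a Nash equilibrium either.

Section 2 gives an example. Section 3 describes the model and states the learning result. Section 4 treats global games and steady states, including densities with full support. Section 5 discusses earlier work.

## 2 Example

We first specify the family of games $\Gamma(\theta)$, $\theta\in\Theta=[-2,4]$. Besides her action in Table 1, player 2 makes a side decision $d\in\{0,1\}$, which adds $-\theta d$ to her payoff. An action *counts as* $n$ if it names $n$. In addition, every action with $d=1$ counts as 8. Staying out yields 0, and naming $n$ yields

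$$\mathbf 1\{\text{opponent's action counts as }n-1\}-K\,\mathbf 1\{\text{it counts as }n-3\}-c-(\theta-1)^+ .$$

Payoffs are continuous in $\theta$. The last term creates a dominance region at high states. For $\theta\in(0,1)$, deleting the dominated choice $d=1$ leaves the game of the Introduction.

**Proposition 2.1.** *Let $0<c<1/4$ and $K>4/c^3$. For each $\theta\ne0$, the game $\Gamma(\theta)$ has a unique Nash equilibrium. It is strict, and fictitious play from any finite history eventually plays it in every period. For $\theta>0$, both players stay out and $d=0$.*

*Proof.* For $\theta<0$, the choice $d=1$ is dominant. Iterated strict dominance then removes $3,4,\dots,8$ in turn, and finally selects 1 and 2. All claims follow.

For $\theta>0$, the choice $d=0$ is dominant. If $n$ is used in equilibrium, then $n-1$ has probability at least $c$, and so in turn do $n-2$ and $n-3$. Thus $n$ earns less than $1-Kc<0$, a contradiction. The remaining profile is a strict equilibrium.

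If fictitious play chooses $n$ at a late date $t$, then $n-1$ was chosen at a date beyond $ct/2$, and $n-2$ at a date beyond $c^2t/4$. Before that, the opponent's action counted as $n-3$ at least $c^3t/4$ times. The average payoff of $n$ at $t$ is then below $1-Kc^3/4<0$, again a contradiction. □

We describe informally what happens under learning by similarity. Suppose that $\theta$ is uniform and perfectly observed, and that players average payoffs over past states within distance $\tau$ of the current one. Player 2 sets $d=1$ at negative states. These make up more than a fraction $c$ of the cases similar to $\theta$ when $\theta<(1-2c)\tau$, so player 1 names 1 up to that point.

Repeating the calculation, the $N$th stripe ends at $r_N=N(1-2c)\tau$. For $N\ge3$ it begins near $r_{N-3}+\tau$, where stripe $N-3$ drops out of view. This is only $2c\tau$ beyond the end of the same player's previous stripe.

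For small $c$ and $\tau$, play on $(0,1)$ is therefore close to uniform over the eight pairs of consecutive numbers. This distribution is a correlated equilibrium of Table 1 that uses no Nash equilibrium action. At a typical state one player names $n$ while her opponent names $n+1$, and she would gain 1 by switching to $n+2$. Her error does not shrink with $\tau$, because the function she is estimating varies on the scale of her own bandwidth.

## 3 The Learning Model

We use the learning process of Steiner and Stewart (2007), with finite action sets and bounded measurable payoffs $u^i(a^i,a^j,\theta)$. In each period a state $\theta$ is drawn with density $\phi$, and player $i$ observes the signal, or type, $x^i=\theta+\sigma\epsilon^i$. The error $\epsilon^i$ has density $f^i$. All draws are independent.

Player $i$ has a similarity density $g^i$ and a bandwidth $\tau$. After $t$ periods, her type $x$ estimates the return to action $a$ by

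$$\frac{\sum_{s\le t}g^i\big((x^i_s-x)/\tau\big)\,u^i(a,a^j_s,\theta_s)}{\sum_{s\le t}g^i\big((x^i_s-x)/\tau\big)}\tag{1}$$

and chooses a maximizer. Ties, and choices when the denominator vanishes, are resolved by any measurable rule that depends on the history, her signal, and private randomization. The sums may include an arbitrary finite initial history.

Write $\sigma=\tilde\sigma\gamma$ and $\tau=\tilde\tau\gamma$, where $\tilde\sigma,\tilde\tau\ge0$ are fixed and sum to one. The scale $\gamma>0$ is constant over time. Complete information is the case $\tilde\sigma=0$. We assume:

**A1.** The density $\phi$ is positive and Lipschitz on $\Theta$, and zero elsewhere.

**A2.** Each $f^i$ is bounded, continuous and positive on $(-\frac12,\frac12)$, and zero elsewhere. The same holds for each $g^i$ with the interval $(-1,1)$.

The densities need not be symmetric, and may differ between the players.

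### 3.1 Long-run Characterization

In Steiner and Stewart's *modified game*, type $x$ of player $i$ forms beliefs by reweighting the true distribution by $g^i((x^i-x)/\tau)$. To write these beliefs explicitly, let $\xi^i$ be independent of the errors with density $g^i$, and put

$$\zeta^i=\tilde\tau\xi^i-\tilde\sigma\epsilon^i,\qquad Z^i=\zeta^i+\tilde\sigma\epsilon^j .$$

Type $x$ believes that $\theta=x+\gamma\zeta^i$ and $x^j=x+\gamma Z^i$, with the law of $(\zeta^i,Z^i)$ reweighted by

$$\pi_x=\frac{\phi(x+\gamma\zeta^i)}{E\,\phi(x+\gamma\zeta^i)}.\tag{2}$$

A player's *strategy* in a given period is the distribution of her action as a function of her signal, given the preceding history. The next lemma is a version of the approximation behind Steiner and Stewart's Theorem 3.1.

**Lemma 3.1.** *Assume A1, A2 and $\tilde\tau>0$. Almost surely, the difference between (1) and the modified-game payoff of $a$ against the average of the opponent's first $t$ strategies tends to zero, uniformly for $x\in[-2+\gamma,4-\gamma]$.*

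A *$\delta$-striped pattern* is given by cutoffs $r_0<r_1<\dots<r_L$ with

$$|r_0|\le\gamma,\qquad r_L\ge1-3\gamma,\qquad(1-\delta)\gamma\le r_N-r_{N-1}\le\gamma .$$

For $2\le N\le L$, it prescribes that the owner of the number $N$ (mod 8) name it at all types in the stripe $(r_{N-2}+\delta\gamma,\,r_N)$.

**Theorem 3.1.** *Assume A1, A2 and $\tilde\tau>0$, and let $\delta\in(0,1/5]$. There exist $c$ and $K$ as in Proposition 2.1, not depending on $\phi$, and $\bar\gamma>0$ such that for each $\gamma<\bar\gamma$ there is a deterministic $\delta$-striped pattern with the following properties. From any initial history, almost surely:*

1. *each type in a stripe chooses the prescribed number from some period on;*
2. *among the periods with $\theta_t\in(0,1)$, the upper limiting frequency with which a given player chooses her equilibrium action $O$ is at most $\delta$.*

*Proof.* See appendix. □

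The proof traces the reasons for naming a number backward in time. A type names $n$ because a similar type named $n-1$, who did so because a similar type named $n-2$, and so on. Each link has length less than $\gamma$. Because of the penalty $K$, the chain can be chosen so that every three consecutive links cover a distance of at least $\gamma$.

On a line, such a chain cannot reverse its overall direction. It must therefore end at the negative states, where $d=1$. This orders all surviving uses of numbers by their distance from that source, and the stripes can then be established one at a time.

## 4 Global Games and Steady States

An *equilibrium of the modified game* is a measurable strategy profile in which every type for which (2) is defined plays a best response. For $\tilde\tau>0$, these are the steady states of learning. For $\tilde\tau=0$, formula (2) is Bayes' rule, and they are the Bayesian equilibria of the global game. Equilibria exist by the usual fixed-point argument for finite actions and absolutely continuous beliefs (as in Milgrom and Weber 1985).

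### 4.1 Bounded Noise

**Theorem 4.1.** *Assume A1 and A2, allow $\tilde\tau=0$, and let $\delta\in(0,1/5]$. There exist $c$ and $K$ as in Proposition 2.1 such that, for all sufficiently small $\gamma$, every equilibrium of the modified game follows the same $\delta$-striped pattern. Conditional on $\theta\in(0,1)$, each player chooses $O$ with probability at most $\delta$.*

*Proof.* See appendix. □

In particular, no sequence of equilibria of this global game converges to Nash play as the noise vanishes. Allowing mixtures of Nash equilibria as limits does not help, since each game has only one.

### 4.2 Full Support and Perturbed Payoffs

The family of Section 2 is special, and the argument above uses bounded supports. With more actions, neither feature is needed for the conclusion about equilibria. We replace A2 by:

**A3.** The variables $Z^1$ and $Z^2$ have a common density $k$ that is symmetric about zero, continuous, and positive on $\mathbb R$.

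This holds, for example, when the players share centered normal, logistic or Cauchy noise and similarity densities.

**Theorem 4.2.** *Assume A1 and A3, and allow $\tilde\tau=0$. There exist a family of finite two-player games with payoffs continuous in $\theta$, an action profile $a^*$, and $\bar\eta,\bar\gamma>0$ such that every measurable family with payoffs uniformly within $\bar\eta$ of these has the following properties.*

1. *For each $\theta\in[0.1,0.9]$, the profile $a^*$ is the unique Nash equilibrium, and it is strict.*
2. *For each $\gamma<\bar\gamma$, in every equilibrium of the modified game, no type in $[0.1,0.9]$ of either player chooses her action in $a^*$ with positive probability.*

*Proof.* See appendix. □

The proof passes each reward and penalty through a long sequence of binary decisions. A long sequence has a sharply defined range even when beliefs do not, and this restores the chain argument. The theorem concerns steady states only. We do not claim that learning converges under A3.

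## 5 Related Literature

Steiner and Stewart (2007, 2008) show that learners eventually avoid actions that are serially dominated in the modified game, and derive equilibrium selection in coordination problems. We take the learning process and the modified game from them. The earlier paper observes that estimation biases vanish with the bandwidth in its setting, and conjectures that narrow similarity eliminates serially dominated strategies in general. Our results show that the biases need not vanish in other games, and that the conjecture cannot be strengthened from rationalizability to Nash equilibrium.

Shapley (1964), Hart and Mas-Colell (2003), and Milionis et al. (2022) exhibit failures of convergence within a single game, where Nash equilibria remain steady states. Here fictitious play converges in each game separately, and it is the steady states of learning across games that are far from Nash. Non-Nash behavior also arises when players pool different games into coarse categories (Jehiel 2005; Mengel 2012). In our model the pooled games are arbitrarily close, and on $(0,1)$ they coincide once a dominated decision is removed.

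The closest result on incomplete information is the three-player example of Kajii and Morris (1997), in which a unique strict equilibrium is destroyed by cyclic contagion. That example, like the constructions of Rubinstein (1989) and Weinstein and Yildiz (2007), uses an information structure designed for the purpose. We take additive noise and the prior as given.

Global games are known to select Nash equilibria in $2\times2$ games (Carlsson and van Damme 1993) and under strategic complementarities (Frankel, Morris, and Pauzner 2003). Hoffmann and Sabarwal (2018) extend the method to other monotone games. Veiel (2025), as described by Golden (2026), relates failures of limit uniqueness to better response cycles. To our knowledge, it has not been shown before that every equilibrium of a global game can avoid a unique strict Nash equilibrium as the noise vanishes.

Several ingredients are borrowed. The cyclic payoffs are in the spirit of Shapley (1964), and the penalty acts like the refractory state in the excitable media of Greenberg and Hastings (1978). We select chains by the induction behind the local lemma of Erdős and Lovász (1975). Binary decisions are used as logical gates by Daskalakis, Goldberg, and Papadimitriou (2009).

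## 6 Conclusion

A kernel estimate is accurate when its target changes little over one bandwidth. In a game, the target is produced by another learner and may have no such regularity. We have shown that this failure can be unavoidable, and can spread from a single change of regime to a whole interval of games. Justifying Nash equilibrium by extrapolation, or selecting among equilibria by small noise, therefore requires restrictions on payoffs beyond uniqueness, strictness and stability of equilibrium.

Our games depend on the shapes of the noise and similarity densities, though not on their scale. The proofs use the order of the real line. We leave open multidimensional states, bandwidths that shrink over time, and the dynamics under full support.

## A Appendix

### Proof of Lemma 3.1

Fix $x$. Given the past, the expectation of a term in the numerator of (1) is $D(x)=E\,g^i((x^i-x)/\tau)$ times the modified-game payoff against the opponent's current strategy. Moreover $D(x)\ge\tau\min_\Theta\phi$. The strong law for bounded martingale differences, applied to numerator and denominator, gives the claim at $x$. The initial history is negligible.

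For uniformity, take a finite grid of mesh $\lambda$. Replacing $x$ by the nearest grid point changes each term by at most a constant times the oscillation of $g^i$ over distance $\lambda/\tau$, evaluated at that grid point's argument. These bounds are i.i.d. across periods. Their mean tends to zero with $\lambda$, uniformly over grid points, because signals have a bounded density and $g^i$ is bounded, compactly supported and continuous almost everywhere. Apply the strong law to the bounds, and let $\lambda\to0$ along a sequence. □

### Proof of Theorems 3.1 and 4.1

From now on, signals are measured in units of $\gamma$. The density $k^i$ of $Z^i$ is bounded by some $M$, continuous and positive on $(-1,1)$, and zero elsewhere. Call $(x-1,x+1)$ the *window* of type $x$. Let $q(\cdot|x)$ denote her belief about the opponent's signal. We omit player indices when the number under discussion determines them.

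**Constants.** Put $h=\delta/2$. Each condition below is imposed for both players. Choose $c<1/4$ so that every subinterval of $(-1,1)$ of length $h$ has $k^i$-mass at least $8c$. Choose $w\in(0,h/2)$ with $20Mw<c$. Choose $K>4/c^3$ so large that every subinterval of length $w$ has $k^i$-mass at least $4/K$, and

$$\frac{512M}{c^3}\Big(\mathrm{Leb}\{z\in(-1,1):k^i(z)<K^{-1/2}\}+2K^{-1/2}\Big)\le\frac18 .\tag{3}$$

Let $X=[-20,3/\gamma]$. By A1, for small $\gamma$ and types within distance 1 of $X$, we have $|\pi_x-1|\le C_0\gamma$ and $|\pi_x-\pi_{x'}|\le C_0\gamma|x-x'|$, with $C_0$ independent of $\gamma$. For small $\gamma$ this has three consequences.

- We have $\frac12k^i(y-x)\le q(y|x)\le2k^i(y-x)$.
- Player 2's expected state, $\gamma(x+E[\pi_x\zeta^2])$, is continuous and strictly increasing in $x$. It vanishes at some $r_0\in[-1,1]$.
- For fixed $r$, the function $Q_r(x)=q((-\infty,r)|x)$ is continuous and strictly decreasing on $[r+1-h,r+1-w]$. Indeed, for $x<x'$ in this interval, $Q_r(x)-Q_r(x')\ge(\kappa/2-C_0\gamma)(x'-x)$, where $\kappa>0$ is the minimum of $k^i$ on $[-1+w,-1+h]$.

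**Reduction.** For Theorem 3.1, fix a realization on which Lemma 3.1 holds. For Theorem 4.1, regard an equilibrium as a constant sequence of strategies. In both cases, each type $y\ne r_0$ within distance 1 of $X$ eventually chooses $d=\mathbf 1\{y<r_0\}$.

Let $s_t(n|y)$ be the probability that type $y$ names $n$ after $t$ periods, with the convention that $s_t(8|y)$ is redefined to be 1 for $y\le r_0$. Put

$$b_t(n|x)=\frac1t\sum_{t'=0}^{t-1}\int s_{t'}(n|y)\,q(y|x)\,dy .$$

Uniformly on $X$, the return that type $x$ attributes to naming $n$ rather than $O$ is

$$b_t(n-1|x)-K\,b_t(n-3|x)-C(x)+o(1).\tag{4}$$

Here the expected cost satisfies $C(x)\ge c$, with equality for $x\le1/\gamma-1$, and $C(x)\ge1+c$ for $x>2/\gamma+1$.

Call $(n,x,t)$ *active* if $x\in X$ and $s_t(n|x)>0$. Call it a *root* if also $n\equiv0$ and $x\le r_0$. By (4), for large $t$, every active triple that is not a root satisfies

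$$b_t(n-1|x)\ge c/2,\qquad b_t(n-3|x)\le1/K,\qquad x\le2/\gamma+1.\tag{5}$$

For $x\in X$ with $x\le r_0+1-w$ we have $b_t(8|x)\ge2/K$. Hence, for large $t$,

$$(3,x,t)\text{ is active only if }x>r_0+1-w.\tag{6}$$

Let $A_n$ be the closed set of limits of sequences $x_l$ such that $(n,x_l,t_l)$ is active and $t_l\to\infty$. Suppose that $s_t(n|\cdot)\to1$ pointwise on a set $S$. Since $q$ is bounded, dominated convergence gives

$$q(S|x)-o(1)\le b_t(n|x)\le q(A_n|x)+o(1),\tag{7}$$

uniformly over types whose windows lie in $X$.

For each integer $N\ge0$, let $B_N$ be the set of endpoints $y_N$ of sequences $y_0,\dots,y_N$ satisfying

$$y_0\le r_0,\qquad y_m\in A_m,\qquad|y_m-y_{m-1}|\le1,\qquad y_m\ge y_{m-3}+1\tag{8}$$

whenever the indices are defined. The index of $A_m$ is read modulo 8, while that of $B_N$ is not.

**Lemma A.1.** *Every $x\in A_n$ with $x>-10$ belongs to $B_N$ for some $N\equiv n\pmod 8$.*

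*Proof.* Put $\rho=c/8$. We define a Markov chain that stops when it reaches a root. From any other active triple $(n,x,t)$, it moves to $(n-1,y,t')$ with density proportional to

$$\frac1t\,s_{t'}(n-1|y)\,q(y|x)\,\mathbf 1\{\rho t\le t'<t\}.$$

By (5), this expression has total mass at least $c/4$ for large $t$. The transition density is thus at most $8M\,s_{t'}(n-1|y)/(ct)$.

Let $H=3(\lceil\mathrm{Leb}\,X\rceil+1)$. Start from an active triple with $x>-10$, and run the chain for at most $H$ steps. Take $t$ so large that (5), (6) and the mass bound apply at all dates beyond $\rho^Ht$.

The chain stays in $X$. On the right this follows from (5). On the left, steps have length less than 1, and one of any eight consecutive triples has number 3. Thus (6) keeps all positions above $-17$.

Write $x_0,x_1,\dots$ for the positions. Let $F_m$ be the event that $x_{m+3}$ is defined and $|x_{m+3}-x_m|<1$. Condition on the chain up to step $m$, and let its current triple be $(n',x',t')$, not a root. The third step from there starts at a date of at least $\rho^2t'$. Hence the conditional probability of $F_m$ is at most

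$$\frac{8M}{c\rho^2}\int_{x'-1}^{x'+1}\bar s(y)\,dy,\qquad\text{where }\ \bar s=\frac1{t'}\sum_{t''<t'}s_{t''}(n'-3|\cdot).$$

We have $\bar s\le1$, and $\int\bar s(y)k^i(y-x')\,dy\le2/K$ by (5). Splitting the window according to whether $k^i<K^{-1/2}$ and using (3), the conditional probability is at most $1/8$.

Let $p_m$ be the probability that none of $F_0,\dots,F_m$ occurs, with $p_m=1$ for $m<0$. The events $F_0,\dots,F_{m-3}$ are determined by step $m$, so

$$p_m\ge p_{m-1}-p_{m-3}/8 .$$

By induction, $p_m\ge p_{m-1}/2>0$. There is therefore a path on which no $F_m$ occurs.

On this path, each displacement $x_{m+3}-x_m$ has absolute value at least 1. Consecutive displacements differ by less than 2, so they all have the same sign. A path with $H$ steps would then leave $X$. Hence the path stops at a root after $N<H$ steps, and $N\equiv n$.

List its positions from the root as $y_0,\dots,y_N$. If $N\ge3$, then $y_3>r_0\ge y_0$ by (6). The common sign therefore gives $y_m\ge y_{m-3}+1$ for all $m\ge3$.

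Apply this to active triples with $x_l\to x$ and $t_l\to\infty$. Along a subsequence, $N$ is constant and the positions converge. All dates on the paths tend to infinity, so the limit satisfies (8). □

Initial segments of a sequence satisfying (8) also satisfy it. Moreover $y_{m+2}\ge y_{m-1}+1\ge y_m$ for $m\ge1$. Thus each point of $B_{N+1}$ is within distance 1 of $B_N$, and

$$\inf B_{N+3}\ge\inf B_N+1\quad(N\ge0),\qquad\inf B_{N+2}\ge\inf B_N\quad(N\ge1).\tag{9}$$

For $N<0$, set $r_N=r_0+N(1-h)$.

**Lemma A.2.** *There are cutoffs $r_1,\dots,r_L$, independent of the sequence of strategies, with $r_L>1/\gamma-3$ and $1-h\le r_N-r_{N-1}\le1$, such that for $0\le N\le L$:*

*(a) $\sup B_N\le r_N$;*

*(b) at each $x\in(r_{N-3}+1+w,\,r_N)$, we have $s_t(N|x)=1$ for all large $t$;*

*(c) $\inf B_{N+3}\ge r_N+1-w$.*

*Proof.* For $N=0$, these follow from the definition of $B_0$, the convention on $s_t(8|\cdot)$, and (6). Suppose they hold up to $N-1$, and that $r:=r_{N-1}\le1/\gamma-3$. By (c) and (9),

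$$B_{N+2},B_{N+4},\ldots\subseteq[r+1-w,\infty),\qquad B_{N+5},B_{N+7},\ldots\subseteq[r+2-w,\infty).$$

Let $J=(r_{N-3}+1+w,\,r+1-w)$, and note that $\inf J>r-1$. Combining these inclusions with (a) and Lemma A.1 gives three facts.

- $A_{N-3}$ misses $(r_{N-3},r+2-w)$, and hence misses the window of every type in $J$.
- $A_{N-1}$ misses $(r,r+2-w)$.
- If $n\not\equiv N$ has the same parity as $N$, then $A_n$ misses $J$.

So each type in $J$ eventually chooses only $N$ or $O$. By (4) and (7), her return to $N$ is $b_t(N-1|x)-c+o(1)$, uniformly on $J$.

By (b), we have $s_t(N-1|\cdot)\to1$ on $(r-h,r)$. If $x\in J$ and $x\le r+1-h$, her window contains this interval. Her return is then at least $3c-o(1)$, and she eventually names $N$.

For $x\in[r+1-h,r+1-w)$, the bounds in (7) give $b_t(N-1|x)\to Q_r(x)$ uniformly. The function $Q_r$ decreases strictly from at least $4c$ to at most $2Mw<c$. Define $r_N\in(r+1-h,r+1-w)$ by $Q_r(r_N)=c$. Then (b) holds, and $A_N$ misses $(r_N,r+1-w)$.

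If $|x-(r+1)|<2w$, the window of $x$ meets $A_{N-1}$ in a set of length at most $5w$. This set has probability at most $10Mw<c/2$. By (5) and (7), $A_N$ also misses $[r+1-w,r+1]$. Since $\sup B_N\le r+1$, we obtain (a).

Finally, $\inf B_{N+3}\ge\inf B_{N+2}-1\ge r-w>r_N-1$. The window of each $x\in(r_N-1,r_N+1-w)$ contains $(r_N-w,r_N)$, so $b_t(N|x)\ge2/K-o(1)$ uniformly there. By (5), $A_{N+3}$ misses this interval. Roots are no exception, since $N+3\equiv0$ implies $r_N-1>r_0$. This proves (c). □

Since $r_{N-3}+1+w\le r_{N-2}+\delta$, part (b) yields a $\delta$-striped pattern in the original units. A player's successive stripes are separated by gaps of length $\delta\gamma$, which recur at distances of at least $2(1-\delta)\gamma$. Her signal density is positive and Lipschitz near $[0,1]$, uniformly in small $\gamma$. Conditional on $\theta\in(0,1)$, her signal therefore misses her stripes with probability at most

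$$\frac{\delta}{2(1-\delta)}+O(\gamma),$$

which is below $\delta$ for small $\gamma$. This proves Theorem 4.1 and the first part of Theorem 3.1. The second part follows from dominated convergence and the strong law for bounded martingale differences. □

### Proof of Theorem 4.2

Notation in this proof is independent of the preceding one. Choose units for signals, proportional to $\gamma$, in which the variable $Z$ with density $k$ satisfies $P(Z>1)=1/4$. Write $\theta(x)$ for the original value of the signal $x$. Let $X=\{x:-3/2\le\theta(x)\le3\}$.

**Constants.** Put $h=1/1000$, and define $\rho$ by $P(Z>\rho)=1/8$. Choose the following positive constants in order.

- $w<h/4$, such that $k$ is within 10% of $k(1)$ on $[1-3w,1+3w]$.
- $\eta_0$, smaller than each of $1/8$, $\ wk(1)/4$, $\ \frac12|P(Z>1\pm h)-\frac14|$ and $|P(Z>\rho\pm w/2)-\frac18|$.
- $\ell\ge10$, with $P(|Z|>\ell/2)<\eta_0/20$.
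- $c'=\min k/(32\max k)$, with both extrema taken over $[-2\ell,2\ell]$.
- $\ell'\ge\ell$, with $P(|Z|>\ell')<c'/2$.
- $m\ge10^4\ell'$, a multiple of 4, and $m'=3m/2+1$.
- $\eta<\min\{\eta_0/10,c'/2\}$, to be reduced further in Step 3.

**The game.** An action is a setting of finitely many switches to 0 (off) or 1 (on). A player's payoff is the sum of the *gains* of the switches she turns on. For $n$ modulo 6, the switches and gains are as follows.

| Switch | Gain |
|---|---|
| $d^i$, $\ i=1,2$ | $d^j-1-\theta$ |
| $z_{n,0}$ (*gate* $n$) | $z_{n-1,m-1}-y_{n-2,m'}-\frac14-(\theta-1)^++2d^2\,\mathbf 1\{n\equiv0\}$ |
| $z_{n,l}$, $\ 1\le l<m$ | $z_{n,l-1}-\frac14$ |
| $y_{n,1}$ | $z_{n,0}-c'$ |
| $y_{n,l}$, $\ 2\le l\le m'$ | $y_{n,l-1}-\frac14$ |

Player $i$ controls $d^i$. Player 1 controls the switches with an even second index, and player 2 those with an odd one. Each gain thus depends only on $\theta$ and the opponent's action. Let $a^*$ have all switches off, and set $\bar\eta=\eta/4$.

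Fix a perturbed family and an equilibrium of its modified game. By A1, both $E|\pi_x-1|$ and the expectation of $|\theta-\theta(x)|$ held by type $x$ tend to zero with $\gamma$, uniformly on $X$. We may therefore evaluate gains using the state $\theta(x)$ and the belief $k(\cdot-x)$. For small $\gamma$, a type in $X$ surely turns a switch on if this gain exceeds $\eta$, and surely turns it off if the gain is below $-\eta$. Below, "on" and "off" mean with probability one unless stated otherwise.

**Step 1: The games in isolation.** Let $\theta\in[0.1,0.9]$, and consider a Nash equilibrium. Both $d^i$ are off. Suppose gate $n$ is on with positive probability. Tracing back through the $z$ switches, gates $n-1$ and $n-2$ are each on with probability at least $1/8$. Then all the switches $y_{n-2,l}$ are on, and gate $n$ has gain at most $-1/4$, a contradiction.

So all gates are off, and then all other switches are off in turn. At $a^*$ every gain is below $-\eta$, so the equilibrium is strict. This proves part 1.

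**Step 2: Relays.** Say that a switch $z'$ *relays* $z$ at a type if it is on when her belief in $z$ exceeds $1/4+\eta_0$, and off when that belief is below $1/4-\eta_0$. At types where $z'$ relays $z$, the following hold.

(R1) If $z$ is on throughout an interval of length at least $\ell$, then $z'$ is on throughout that interval extended by $1-h$ at each end.

(R2) If $z$ is off throughout an interval of length at least $\ell$, then $z'$ is off throughout that interval shortened by $1+h$ at each end.

(R3) Suppose $z$ is on throughout $(r-\ell,r)$ and off throughout $(r+w,r+\ell)$. Then, for some $r'$ with $|r'-r-1|\le h$, the switch $z'$ is on throughout $[r,r')$ and off throughout $(r'+w,r+2]$.

In (R1) the belief is at least $P(1-h<Z<\ell/2)$. In (R2) it is at most $P(Z>1+h)+P(Z>\ell/2)$. Both claims follow from the choice of constants.

For (R3), let $s(y)$ be the probability that $z$ is on at $y$. Put $\mu=\int_r^{r+w}s$ and $x^*=r+\mu+1$. For $x\in[r,r+2]$, the belief is within $\eta_0/20$ of

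$$\beta(x)=P(Z<r-x)+\int_r^{r+w}s(y)k(y-x)\,dy .$$

When $|x-x^*|\le2w$, this differs from $P(Z<r+\mu-x)$ by at most $wk(1)/10$. For all $x$, it lies between $P(Z<r-x)$ and $P(Z<r+w-x)$. Hence $\beta(x)-1/4$ is at least $wk(1)/3$ for $x\le x^*-w/2$, and at most $-wk(1)/3$ for $x\ge x^*+w/2$. Take $r'=x^*-w/2$.

Let $S_n$ be the set of types in $X$ at which gate $n$ is on with positive probability. Call a point of $S_n$ *visible* if it is within $\ell$ of a type whose belief in gate $n$ is at least $1/8$. Such a type derives at least $1/16$ of this belief from within distance $\ell$. Thus there is a visible point within $\ell$ of her. By the choice of $c'$, the switch $y_{n,1}$ is also on at all types within $\ell$ of her. On the other hand, $y_{n,1}$ is off at types farther than $\ell'$ from $S_n$ and from the ends of $X$.

Iterating (R1) and (R2) now gives the following, whenever $-1\le\theta(x)\le5/2$.

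(P1) If no visible point of $S_n$ is within $1.01m$ of $x$, then $z_{n,m-1}$ is off within $\ell$ of $x$.

(P2) If a visible point of $S_n$ is within $1.49m$ of $x$, then $y_{n,m'}$ and $y_{n,m'-1}$ are on within $\ell$ of $x$.

(P3) If no point of $S_n$ is within $1.51m$ of $x$, then $y_{n,m'}$ is off within $\ell$ of $x$.

**Step 3: The source.** In $X$, both $d^i$ are on where $\theta(x)<-1-\eta$ and off where $\theta(x)>\eta$. Let $x'$ be the infimum of the types in $X$ at which some $d^i$ is not surely on. For small $\gamma$, each player's belief at $x'$ in the opponent's $d$ is at least $1/2-\eta$. Beliefs are continuous in the type, so $\theta(x')\ge-1/2-2\eta$.

Let $R\ge x'$ be the supremum of the types in $X$ at which some $d^i$ is on with positive probability. Then $\theta(R)\le\eta$. At $R$, some player $i$ has belief at least $1+\theta(R)-\eta\ge1/2-3\eta$ in $d^j$. For small $\gamma$, at most $\eta$ of this comes from the right of $R$. Writing $s(y)$ for the probability that $d^j$ is on at $y$, we obtain

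$$\int_{-\infty}^R(1-s(y))\,k(y-R)\,dy\le4\eta .$$

Since $k$ is continuous and positive, $\int_{R-30m}^R(1-s)\to0$ as $\eta\to0$. In particular, $d^j$ is on with positive probability at types whose distance from $R$ tends to zero. Repeating the argument at those types gives the same conclusion for $d^i$. These estimates are uniform over equilibria, perturbations and small $\gamma$.

We can thus fix $\eta$ so that, for small $\gamma$, the belief in $d^2$ is within $\eta_0/10$ of $P(Z<R-x)$ whenever $x\ge R-20m$ and $\theta(x)\le5/2$. It follows that gate 0 is on throughout $(R-20m,R-\ell)$, and these points are visible. By (P2),

$$S_2\cap(R-20m,\,R+1.48m)=\emptyset.\tag{10}$$

To the right of $R+\ell$, in the same range, the term $2d^2$ contributes at most $0.3\eta_0$ to any gain.

**Step 4: Chains.** Call a point of $S_0$ a *root* if it is at most $R+\ell$. Take any non-root $x\in S_n$ with $x\ge R-20m$ and $\theta(x)\le5/2$. Its gain is at least $-\eta$, so $\theta(x)\le2$. By (P1) and (P2), it has a visible point of $S_{n-1}$ within $1.01m$, and no visible point of $S_{n-2}$ within $1.49m$.

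Start at $x\in S_n$ with $x>R-10m$ and $\theta(x)\le5/2$. Pass repeatedly to such a visible predecessor, stopping at a root. One of any six consecutive points belongs to $S_2$, so (10) keeps the chain above $R-16m$.

Each step has length at most $1.01m$, while two consecutive steps cover at least $1.49m$. In a chain with two or more steps, all steps therefore have the same direction and length at least $0.48m$. The chain is confined to a bounded interval, so it reaches a root. By (10), if it has two or more steps, it increases when read from the root.

Let $B_N$ be the set of points reached $N$ steps from the root on these chains. Every starting point in $S_n$ belongs to some $B_N$ with $N\equiv n\pmod 6$. Also $\inf B_2\ge R+1.48m$, and

$$\sup B_{N+1}\le\sup B_N+1.01m\quad(N\ge0),\qquad\inf B_{N+1}\ge\inf B_N+0.48m\quad(N\ge2).\tag{11}$$

**Step 5: Induction.** We construct $r_0,r_1,\dots$ with $|r_N-r_{N-1}-m|\le hm$, until $\theta(r_N)>0.95$, such that:

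(a) $\sup B_N\le r_N+w$;

(b) gate $N$ is on throughout $(r_N-0.4m,r_N)$;

(c) $\inf B_{N+2}\ge r_N+1.47m$.

By Step 4, the sets $S_4$ and $S_5$ miss $(R-10m,R+2.4m)$. By (P1), (P3) and Step 3, the gain of gate 0 on $[R-\ell,R+\ell]$ is within $0.3\eta_0$ of $2P(Z>x-R)-1/4$. The choice of $\eta_0$ then gives (a), (b) and (c) for $r_0=R+\rho-w/2$.

Suppose the claims hold up to $N-1$, and put $r=r_{N-1}$. By (c) and (11),

$$\inf B_{N+4}\ge r+2.91m,\qquad\inf B_{N+5}\ge r+3.39m .$$

Together with (a), this shows that gate $N-2$ is off throughout $(r-0.98m,r+2.91m)$, and gate $N-1$ is off throughout $(r+w,r+3.39m)$. By (P3), gate $N$ therefore relays $z_{N-1,m-1}$ at every type in $(r+0.54m,r+1.39m)$.

Starting from (b) for gate $N-1$, apply (R1)–(R3) a total of $m$ times. We obtain $r_N$ with $|r_N-r-m|\le hm$, such that gate $N$ is on throughout $(r+0.54m,r_N)$ and off throughout $(r_N+w,r+1.39m)$. This gives (b). It also gives (a), since $\sup B_N\le r+w+1.01m$.

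By (11), $\inf B_{N+2}\ge r+1.95m>r_N$. The points in (b) are visible, so Step 4 shows that $S_{N+2}$ misses $(r_N,r_N+1.47m)$. This gives (c).

For small $\gamma$ we have $\theta(r_0)<0.1$. Every type with $\theta(x)\in[0.1,0.9]$ is thus within $m$ of a visible point of some $S_N$. By (P2), player 1 has $y_{N,m'-1}$ on at that type, and player 2 has $y_{N,m'}$ on. Neither chooses her action in $a^*$. □
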